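# Exact Conditions and Minimal Structure for a Benign Optimization Landscape in Non-convex Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract** The kernel structure property of Molybog, Sojoudi, and Lavaei describes a class of matrix sensing problems through linear equations on the kernel of the sensing operator. Their main theorem gives one sufficient condition and a different necessary condition for the class to have no spurious solutions. We replace the two by a single semidefinite test. The test is necessary for every structure, excludes strict spurious local minima for every structure, and is exact for almost every structure. We then determine how many equations are needed to pass it. On a small ball, the structures that pass have positive measure exactly when there are at least $d(d+1)/2$ equations, where $d=nr-r(r-1)/2$. On the whole space, the threshold has order $n^2r^2$. Finally, a structure with $o(n^2r^2)$ equations that admits a near-isometry raises the restricted isometry threshold $1/2$ by only $o(1)$.

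**Keywords** Non-convex optimization · spurious local minima · matrix sensing · kernel structure

## 1 Introduction

Many estimators in data analysis are computed by local search on a non-convex loss. Such a computation can be trusted when every point at which it may stop is a global minimizer. Matrix sensing is a standard model for studying which properties of the data guarantee this.

Fix $1\le r<n$ and a domain $\mathbb B=\{x\in\mathbb R^{n\times r}:\|x-\omega\|\le R\}$ with $0<R\le+\infty$. We identify $n\times n$ matrices with vectors in $\mathbb R^{n^2}$. Given a ground truth $z\in\mathbb B$ and an operator $\mathbf A\in\mathbb R^{m\times n^2}$, one minimizes over $\mathbb B$ the function

$$f_{z,\mathbf H}(x)=\|\mathbf AE\|^2=\langle E,\mathbf HE\rangle,\qquad E=xx^T-zz^T,\quad \mathbf H=\mathbf A^T\mathbf A .$$

Any positive semidefinite $\mathbf H\in\mathbb S^{n^2}$ is called a *kernel*. A point $x$ is a *second-order critical point* if, for some $\mu\ge0$,

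$$\nabla f(x)=-\mu(x-\omega),\qquad \nabla^2f(x)[u,u]+\mu\|u\|^2\ge0. \tag{1}$$

In the interior of $\mathbb B$, $\mu=0$ and $u$ is arbitrary. On the boundary, $u$ ranges over $(x-\omega)^\perp$. Every local minimizer satisfies (1). The point is *spurious* if $xx^T\ne zz^T$. Let $\mathscr C(x,z)$ be the convex cone of all $\mathbf H\in\mathbb S^{n^2}$ for which (1) holds.

**Definition 1 (Restricted Isometry Property)** A kernel satisfies $\delta$-RIP, for $\delta\in[0,1)$, if some $\gamma>0$ gives $(1-\delta)\|X\|^2\le\gamma\langle X,\mathbf HX\rangle\le(1+\delta)\|X\|^2$ for all $X\in\mathbb S^n$ of rank at most $2r$.

A kernel is *admissible* if it satisfies RIP with some $\delta<1$, that is, if it is positive on nonzero symmetric matrices of rank at most $2r$. It is *benign* if it is admissible and has no spurious second-order critical point for any $z\in\mathbb B$.

**Theorem 1 (Zhang, Sojoudi, and Lavaei 2019 for $r=1$; Zhang 2021)** *Let $R=+\infty$. Every kernel satisfying $\delta$-RIP with $\delta<1/2$ is benign, and the constant $1/2$ is sharp.*

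McRae and Zhang (2026) extend the sharp theory to the matrix LASSO. McRae (2026) needs the upper isometry bound only on the tangent space at the ground truth. Guarantees without RIP are also known for particular operators, such as those of phase retrieval (McRae 2025) and distance geometry (Criscitiello 2026). A framework for arbitrary linear classes of kernels, the kernel structure property, is due to Molybog, Sojoudi, and Lavaei (2022).

**Definition 2 (Structure)** A *structure with $t$ equations* is a linear map $\mathscr T:\mathbb S^{n^2}\to\mathbb R^t$. Its kernels form the cone $\mathscr K(\mathscr T)=\{\mathbf H\succeq0:\mathscr T(\mathbf H)=0\}$. The structure is *consistent* if it has an admissible kernel. It is *benign* if it is consistent and all its admissible kernels are benign.

Their main theorem is stated through the optimal values of semidefinite programs. By homogeneity it has the following form, where $\mathbf P=\mathrm{orth}([x\ z])\otimes\mathrm{orth}([x\ z])$ and the pairs $x,z\in\mathbb B$ satisfy $xx^T\ne zz^T$.

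**Theorem 2 (Molybog, Sojoudi, and Lavaei 2022)** *A consistent structure is benign if*

> (S) *for all pairs, no $\mathbf H\in\mathscr C(x,z)\cap\operatorname{Ker}\mathscr T$ is positive definite on $\operatorname{range}\mathbf P$,*

*and only if*

> (N) *for all pairs, no $\mathbf H\in\mathscr C(x,z)\cap\operatorname{Ker}\mathscr T$ is positive definite.*

Those authors omit the term $\mu\|u\|^2$ in (1). We keep it so that all boundary minimizers are covered. Only Theorem 3(b) below depends on this choice.

Theorem 2 leaves a gap between (S) and (N), and it does not say when either can hold.

**Which condition is the exact one, and how much structure does it take to satisfy it?**

Section 2 shows that (N) is not always sufficient. Section 3 introduces a single test. Section 4 shows that this test is exact for almost every structure and finds the number of equations it requires. Section 5 treats structure combined with RIP, and Section 6 concludes. The remaining proofs are in the Appendix.

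### Notation

$\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ is the operator norm, and $\sigma_r$ is the $r$-th singular value. The columns of $\mathrm{orth}(M)$ are an orthonormal basis of $\operatorname{range}M$. The orthogonal projector onto a subspace $F$ is $\Pi_F$. We write

$$x\odot u=xu^T+ux^T,\qquad \mathbb T_x=\{x\odot u:u\in\mathbb R^{n\times r}\}.$$

If $x$ has rank $r$, then $\mathbb T_x$ is the tangent space at $xx^T$ to the symmetric matrices of rank $r$, and its dimension is $d=nr-r(r-1)/2$. With $S$ the symmetric part of $\mathbf HE$,

$$\nabla f(x)=4Sx,\qquad \tfrac12\nabla^2f(x)[u,u]=2\langle S,uu^T\rangle+\langle x\odot u,\mathbf H(x\odot u)\rangle. \tag{2}$$

Measure always means Lebesgue measure. We use standard facts on semialgebraic sets (Bochnak, Coste, and Roy 1998). In particular, they are closed under quantification, and those with empty interior have measure zero.

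## 2 Motivating example

We embed Example 1 of Molybog, Sojoudi, and Lavaei in a two-dimensional structure. Let $n=10$, $r=1$ and $R=+\infty$. Put $J_0=\frac12\sum_{i=3}^6e_ie_i^T$ and $J_1=\frac12\sum_{i=7}^{10}e_ie_i^T$, and define two kernels by

$$\langle X,\mathbf H_0X\rangle=2\|X\|^2+X_{11}^2+X_{22}^2-X_{12}^2-X_{21}^2-2\langle J_0,X\rangle^2,$$
$$\langle X,\mathbf H_1X\rangle=2\|X\|^2-2\langle J_1,X\rangle^2 .$$

Let $\operatorname{Ker}\mathscr T$ be their span. Evaluating at $J_0$ and $J_1$ shows that $\mathscr K(\mathscr T)$ consists of their nonnegative combinations.

A symmetric block $X'$ of rank at most 2 satisfies $(\operatorname{Tr}X')^2\le2\|X'\|^2$. Hence, on symmetric matrices of unit norm and rank at most 2, the two forms take values in $[1,3]$ and $[1,2]$. By Theorem 1, every combination with a positive weight on $\mathbf H_1$ is benign. Thus (N) holds, and it is not vacuous because $\mathbf H_0+\mathbf H_1\succ0$.

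Now take the kernel $\mathbf H_0$ with $x=e_1+e_2$ and $z=\sqrt2(e_1-e_2)$. Then $S=-3(e_1-e_2)(e_1-e_2)^T$, and (2) gives $\nabla f(x)=0$ and $\frac12\nabla^2f(x)[u,u]\ge8(u_1+u_2)^2$. So the structure is not benign.

This failure is fragile. The point $x$ disappears under a small change of the kernel, and a small change of $\mathscr T$ violates (N). We will see that such fragile failures are the only ones, once (N) is adapted to singular kernels.

## 3 Introducing the reduced test

Condition (N) says nothing when all kernels of a structure are singular. We repair this by facial reduction (Borwein and Wolkowicz 1981).

The range of a sum of kernels is the sum of their ranges. Hence some kernel in $\mathscr K(\mathscr T)$ has a range containing all the others. Call this the *maximal range*, and let $\Pi$ project onto it. If $\mathscr T$ is consistent, all kernels with the maximal range are admissible. Define $\mathbb O_\Pi(x,z;\mathscr T)$ as the optimal value of the semidefinite program

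$$\begin{aligned}\underset{\delta,\mathbf H}{\text{minimize}}\quad&\delta\\ \text{subject to}\quad&\mathbf H\in\mathscr C(x,z),\qquad \mathscr T(\mathbf H)=0,\\ &(1-\delta)\Pi\preceq\mathbf H\preceq(1+\delta)\Pi.\end{aligned}$$

The projector does not depend on $(x,z)$, and the program has the same size as the one behind (N). The pair $(\delta,\mathbf H)=(1,0)$ is feasible. The value is below 1 exactly when $\mathscr C(x,z)$ contains a kernel of $\mathscr T$ with the maximal range. Our test is

> (E) $\mathbb O_\Pi(x,z;\mathscr T)=1$ for all $x,z\in\mathbb B$ with $xx^T\ne zz^T$.

**Definition 3 (Trap)** A *trap* of $f$ is a nonempty compact set $\Omega\subset\mathbb B$ on which $f$ has a constant positive value, such that $f$ is strictly larger at all other points of $\mathbb B$ near $\Omega$.

A strict spurious local minimum gives a trap. So does an interior one that is strict up to the symmetry $x\mapsto xQ$, $Q\in O(r)$.

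## 4 Using the reduced test

**Theorem 3 (A single condition)** *Let $\mathscr T$ be consistent.*

*(a) If $\mathscr T$ is benign, then (E) holds. Condition (E) implies (N), and they coincide if $\mathscr T$ has a positive definite kernel.*

*(b) If (E) holds, then all kernels of $\mathscr T$ with the maximal range are benign, and no admissible kernel of $\mathscr T$ has a trap for any $z\in\mathbb B$.*

*(c) Fix a subspace $F\subseteq\mathbb R^{n^2}$, and let $\mathscr T$ consist of the equations $\operatorname{range}\mathbf H\subseteq F$ and $\mathscr W(\mathbf H)=0$. For every linear $\mathscr W:\mathbb S^{n^2}\to\mathbb R^t$ outside a semialgebraic set of measure zero, $\mathscr T$ is benign if and only if (E) holds.*

Taking $F=\mathbb R^{n^2}$, the necessary condition of Theorem 2 is also sufficient for almost every consistent structure. Section 2 shows that the exceptional set cannot be removed.

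We next count equations. Let $m_*$ be the least rank of a kernel that has a neighborhood in which all positive definite kernels are benign, with $m_*=\infty$ if there is none. It is the least number of measurements giving a landscape that stays benign under small perturbations. Let $D=\dim\mathbb S^{n^2}$.

**Theorem 4 (The number of equations)**

*(a) For $1\le t<D$, the benign structures with $t$ equations have positive measure if and only if*

$$t\ge m_*(m_*+1)/2 .$$

*(b) On every domain, $m_*\ge d$. If $R\le\sigma_r(\omega)/3$, then $m_*=d$. If $R=+\infty$, then $m_*\le Cnr$ for an absolute constant $C$.*

The threshold is therefore exactly $d(d+1)/2$ on small balls and $\Theta(n^2r^2)$ on the whole space. Both theorems are proved in the Appendix. Below we compare (E) with (S), and then extend the lower bound to non-generic structures.

### 4.1 Spurious minima from singular kernels

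**Lemma 1** *Let $\mathbf H_0$ be a kernel, and let $x,z\in\operatorname{int}\mathbb B$ satisfy*

$$\operatorname{rank}x=r,\qquad 0\ne xx^T-zz^T\in\operatorname{Ker}\mathbf H_0,\qquad \operatorname{Ker}\mathbf H_0\cap\mathbb T_x=\{0\}.$$

*Then every admissible kernel close enough to $\mathbf H_0$ has a spurious local minimum in $\operatorname{int}\mathbb B$.*

*Proof.* Regard the loss as a function on positive semidefinite matrices $X'$ of rank at most $r$. For $\mathbf H_0$, the matrix $X=xx^T$ is an isolated zero. Otherwise, the normalized differences between nearby zeros and $X$ would accumulate at a unit vector of $\operatorname{Ker}\mathbf H_0\cap\mathbb T_x$.

Choose $\rho>0$ so that the set $\|X'-X\|\le\rho$ contains no other zero, and each of its elements has a factor in $\operatorname{int}\mathbb B$. This set does not contain $zz^T$. For $\mathbf H$ near $\mathbf H_0$, the loss is larger on the compact set $\|X'-X\|=\rho$ than at $X$. Its minimum over $\|X'-X\|\le\rho$ is then attained at distance less than $\rho$. A factor of the minimizer is the required point. □

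**Lemma 2** *Suppose a kernel $\mathbf H_0$ annihilates a nonzero element of $\mathbb T_a$ for some $a\in\operatorname{int}\mathbb B$. Then $\mathbf H_0$ is a limit of positive definite kernels with interior spurious local minima.*

*Proof.* Write the element as $a\odot b$, with $b$ scaled so that $a\pm b\in\operatorname{int}\mathbb B$. The pair $(a+b,a-b)$ has residual $2a\odot b$. Since $r<n$, there are arbitrarily close pairs $(x,z)$ with $\operatorname{rank}x=r$ and $\operatorname{range}z\not\subseteq\operatorname{range}x$. The residual $E$ of such a pair has a nonzero compression to $(\operatorname{range}x)^\perp$, so $E\notin\mathbb T_x$.

The kernel $\Pi_{E^\perp}(\mathbf H_0+\varepsilon I)\Pi_{E^\perp}$ has null space $\operatorname{span}E$. It tends to $\mathbf H_0$ as the pair converges and $\varepsilon\downarrow0$. Apply Lemma 1 to it. □

**Proposition 1** *Let $M=n^2-nr-4r^2>0$. If $t\le M(M+1)/2$, then (S) fails for almost every structure with $t$ equations.*

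*Proof.* Lemma 2 with $\mathbf H_0=0$ gives $\mathbf H\succ0$ and an interior pair with $\mathbf H\in\mathscr C(x,z)$ and $E\ne0$. The space $Y=\mathbb T_x+\operatorname{range}\mathbf P$ contains $E$ and has dimension at most $nr+4r^2$. The symmetric matrices $\mathbf G$ with range in $Y^\perp$ thus form a space of dimension at least $t$. Almost every $\mathscr T$ maps this space onto $\mathbb R^t$, so $\mathscr T(\mathbf H+\mathbf G)=0$ for some such $\mathbf G$. By (2), $\mathbf H+\mathbf G\in\mathscr C(x,z)$, and it is positive definite on $\operatorname{range}\mathbf P$. □

For $R=+\infty$ and $r=o(n)$, consider any $t$ from $m_*(m_*+1)/2=O(n^2r^2)$ up to $M(M+1)/2=(1-o(1))D$. In this whole range, (S) certifies a set of measure zero, while the benign structures have positive measure and all pass (E).

### 4.2 Arbitrary structures: Rank 1

Theorem 4 does not exclude special benign structures with far fewer equations. The next result does, under a slightly stronger consistency assumption.

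**Theorem 5** *Let $\mathscr T$ be benign on $\mathbb B$. Suppose it has a kernel $\mathbf A^T\mathbf A$ that is positive on nonzero symmetric matrices of rank at most $4r$.*

*(a) If $r=1$, then $t\ge d(d+1)/2-1$.*

*(b) For every $r$, with $q=\max\{1,n-2r\}$,*

$$t\ge\frac{q}{q+1}\cdot\frac{r^2(n-r)^2}{2}.$$

On small balls, Theorem 4 shows that (a) is sharp to within one equation. For $r=o(n)$, it shows that (b) is sharp to within a factor $1+o(1)$.

The proof reweights the rows of $\mathbf A$, using a perturbation of the kind behind the rank bound of Pataki (1998). Let $Y\subseteq\mathbb T_a$ be a subspace of dimension $k$. Since $\mathbf A$ is injective on $Y$, the space

$$\mathscr V_Y=\{w\in\mathbb S^m:\operatorname{range}w\subseteq\mathbf AY,\ \mathscr T(\mathbf A^Tw\mathbf A)=0\}$$

has dimension at least $k(k+1)/2-t$.

**Lemma 3** *Under the hypotheses of Theorem 5, let $w\in\mathscr V_Y$ have largest eigenvalue $\lambda>0$, with eigenspace $\mathbf AK$, where $K\subseteq Y$. Then no $x,z\in\operatorname{int}\mathbb B$ satisfy*

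$$\operatorname{rank}x=r,\qquad0\ne xx^T-zz^T\in K,\qquad K\cap\mathbb T_x=\{0\}. \tag{3}$$

*Proof.* The kernel $\mathbf H_0=\mathbf A^T(I-w/\lambda)\mathbf A$ belongs to $\mathscr K(\mathscr T)$. It annihilates $X$ exactly when $\mathbf AX\in\mathbf AK$. If $X$ is symmetric of rank at most $2r$, this means $X\in K$, since its difference from any element of $K$ has rank at most $4r$. So (3) gives the hypotheses of Lemma 1. For small $\varepsilon>0$, the admissible kernel $\mathbf H_0+\varepsilon\mathbf A^T\mathbf A\in\mathscr K(\mathscr T)$ would not be benign. □

*Proof of Theorem 5(a).* Take $0\ne a\in\operatorname{int}\mathbb B$ and $Y=\mathbb T_a$. If $t\le d(d+1)/2-2$, then $\dim\mathscr V_Y\ge2$. Hence some nonzero $w\in\mathscr V_Y$ satisfies $\langle\mathbf A(aa^T),w\mathbf A(aa^T)\rangle=0$. After a change of sign, its largest eigenvalue is positive. Then $aa^T\notin K$, so $K=a\odot K'$ for a nonzero subspace $K'\subset\mathbb R^n$ with $a\notin K'$.

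Choose a small nonzero $b\in K'$ and put $x=a+b$, $z=a-b$. Then $xx^T-zz^T=2a\odot b\in K$. Suppose $x\odot u=a\odot b'\ne0$ with $b'\in K'$. As quadratic forms, both sides are products of two linear forms. By unique factorization, $x$ is parallel to $a$ or to $b'$. Either case gives $a\in K'$. Thus (3) holds, contradicting Lemma 3. □

### 4.3 Arbitrary structures: Higher ranks

For $r>1$, a large eigenspace may meet every relevant tangent space. We first find a small eigenspace, and then place a tangent space that avoids it.

**Lemma 4** *A subspace $\mathscr V\subseteq\mathbb S^k$ of dimension $s\ge1$ contains a matrix whose largest eigenvalue is positive and has multiplicity at most $k(k+2)/(2s)$.*

*Proof.* For $y$ uniform on the unit sphere,

$$\mathbb E\langle w,yy^T\rangle^2=\frac{2\|w\|^2+(\operatorname{Tr}w)^2}{k(k+2)}.$$

Summing over an orthonormal basis of $\mathscr V$, we find a unit $y$ with $\theta=\|\Pi_{\mathscr V}(yy^T)\|^2\ge2s/(k(k+2))$. The matrix $w=\Pi_{\mathscr V}(yy^T)$ satisfies $y^Twy=\|w\|^2=\theta$. Its largest eigenvalue is at least $\theta$, so the multiplicity is at most $\|w\|^2/\theta^2=1/\theta$. □

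**Lemma 5** *Let $K'\subseteq\mathbb R^{p\times r}$ be a subspace with $1\le\dim K'\le\max\{1,p-r\}$. For almost every $\Gamma\succ0$ in $\mathbb S^r$, there are $0\ne b\in K'$ and $c\in\mathbb R^{p\times r}$ such that $c\Gamma b^T=0$ and the map*

$$b'\mapsto(b+c)\Gamma b'^T+b'\Gamma(b+c)^T \tag{4}$$

*is injective on $K'$.*

*Proof.* If $\dim K'=1$, take $c=0$. Otherwise $\dim K'\le p-r$. Let $b\in K'$ have the least nonzero rank $j$, and write $b=\beta\rho^T$ with factors having $j$ columns. Every nonzero element of $\mathscr B=\{B\in\mathbb R^{j\times j}:\beta B\rho^T\in K'\}$ is invertible. Hence $B\mapsto Be_1$ is injective on $\mathscr B$, and $\dim\mathscr B\le j$.

*Choice of $\Gamma$.* For $B\ne0$, the map $\gamma\mapsto B\gamma+\gamma B^T$ on $\mathbb S^j$ has rank at least $j$. This is clear for scalar $B$. Otherwise, choose $v$ with $v$ and $Bv$ independent. The image of $v\odot u$ is $(Bv)\odot u+v\odot(Bu)$. If it vanishes, unique factorization gives $u=\tau v$, and then $\tau=0$.

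The projective space of $\mathscr B$ has dimension at most $j-1$. So the matrices $\gamma$ annihilated by the map of some nonzero $B\in\mathscr B$ form a set of positive codimension. For almost every $\Gamma$, the matrix $\gamma=\rho^T\Gamma\rho$ lies outside this set. Fix such a $\Gamma$.

*Choice of $c$.* Among the $(r-j)$-dimensional subspaces of $\mathbb R^p/\operatorname{range}\beta$, those containing a given line have codimension $p-r$ (there are none if $j=r$). The projective space of $K'$ has dimension less than $p-r$. We can therefore choose $\beta'\in\mathbb R^{p\times(r-j)}$ such that $[\beta\ \beta']$ has rank $r$ and

$$b'\in K',\quad\operatorname{range}b'\subseteq\operatorname{range}[\beta\ \beta']\quad\Longrightarrow\quad\operatorname{range}b'\subseteq\operatorname{range}\beta. \tag{5}$$

Take $\rho'\in\mathbb R^{r\times(r-j)}$ of full column rank with $\rho'^T\Gamma\rho=0$, and set $c=\beta'\rho'^T$. Then $c\Gamma b^T=0$, and $b+c$ has rank $r$.

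*Injectivity.* Suppose (4) vanishes at $b'\in K'$. Multiplying on the left by the projector onto $(\operatorname{range}(b+c))^\perp$ shows that $\operatorname{range}b'\subseteq\operatorname{range}[\beta\ \beta']$. By (5), $b'=\beta\zeta^T$ for some $\zeta$. The equation now splits into

$$\rho'^T\Gamma\zeta=0,\qquad \rho^T\Gamma\zeta+\zeta^T\Gamma\rho=0.$$

The first gives $\zeta=\rho B^T$, and then $B\in\mathscr B$. The second gives $B\gamma+\gamma B^T=0$. Hence $B=0$ and $b'=0$. □

*Proof of Theorem 5(b).* Take $a\in\operatorname{int}\mathbb B$ of rank $r$, and orthonormal coordinates in which $a=\begin{bmatrix}g\\0\end{bmatrix}$ with $g$ invertible. Put $p=n-r$, $k=pr$ and

$$Y=\Big\{E_b=\begin{bmatrix}0&b^T\\b&0\end{bmatrix}:b\in\mathbb R^{p\times r}\Big\}\subseteq\mathbb T_a .$$

If the asserted bound fails, then

$$\dim\mathscr V_Y>\frac{k^2}{2(q+1)}+\frac k2\ge\frac{k(k+2)}{2(q+1)}.$$

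Lemma 4 gives $w\in\mathscr V_Y$ as in Lemma 3, with $K=\{E_b:b\in K'\}$ and $1\le\dim K'\le q$.

Changing $g$ does not change $Y$, and the map $g\mapsto(gg^T)^{-1}$ is open. After a small change of $g$, Lemma 5 therefore applies with $\Gamma=(gg^T)^{-1}$. For small $\tau>0$, the points

$$x=\begin{bmatrix}g\\ \tau(c+b)g^{-T}\end{bmatrix},\qquad z=\begin{bmatrix}g\\ \tau(c-b)g^{-T}\end{bmatrix}$$

lie in $\operatorname{int}\mathbb B$. Since $c\Gamma b^T=0$, we have $xx^T-zz^T=2\tau E_b$.

The matrix $N=\begin{bmatrix}-\tau\Gamma(b+c)^T\\I\end{bmatrix}$ satisfies $x^TN=0$, so $N^TXN=0$ for all $X\in\mathbb T_x$. On the other hand, $N^TE_{b'}N$ is $-\tau$ times the value of (4) at $b'$. Thus $K\cap\mathbb T_x=\{0\}$, and (3) holds. This contradicts Lemma 3. □

## 5 Combining structure with RIP

Let $R=+\infty$. Define $\delta_*(\mathscr T)$ as the infimum of those $\delta$ for which some kernel of $\mathscr T$ satisfies $\delta$-RIP and is not benign. Set $\delta_*(\mathscr T)=1$ if there is no such kernel. Theorem 3 of Molybog, Sojoudi, and Lavaei places this threshold between the values of two non-convex problems. The next result evaluates it, up to an explicit error, for structures with few equations.

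**Theorem 6** *Let $\mathscr T$ have $t$ equations and a kernel $\mathbf A^T\mathbf A$ satisfying $\delta_0$-RIP with $\gamma=1$. Put*

$$\Lambda=\max_{0\ne X\in\mathbb S^n}\frac{\|\mathbf AX\|^2}{\|X\|^2},\qquad m_{\mathbf A}=\frac{n^2}{\Lambda}.$$

*Then $m_{\mathbf A}\ge nr/2$ and, for an absolute constant $C$,*

$$\frac12\le\delta_*(\mathscr T)\le\frac12+C\Big(\delta_0+\frac{\sqrt t}{m_{\mathbf A}}+\frac1{\sqrt n}\Big)^{1/2}.$$

The proof is in the Appendix. The scale $t\asymp m_{\mathbf A}^2$ is sharp. To see this, let $\mathbf A$ have independent $\mathscr N(0,1/m)$ entries, with $m<n^2$. It satisfies $\delta_0$-RIP with high probability once $m\ge C(\delta_0)nr$ (Candès and Plan 2011). The usual bound on the norm of a Gaussian matrix gives $m_{\mathbf A}\ge m/9$ with high probability.

When $m/(nr)\to\infty$, every structure that admits $\mathbf A$ and has $o(m^2)$ equations therefore has threshold $1/2+o(1)$. In contrast, the $m(m+1)/2$ equations (7) in the Appendix, with $\mathbf H_0=\mathbf A^T\mathbf A$ and $\varepsilon=0$, leave only multiples of $\mathbf A^T\mathbf A$. Their threshold is 1.

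### 5.1 Isometry on rank-one matrices

If a structure admits the identity, then $m_{\mathbf A}=n^2$, and order $n^4$ equations are needed to move the threshold by a constant. The following explicit structure has $\binom{n+3}{4}-1$ equations and threshold 1.

**Proposition 2** *Let $r=1$ and $R=+\infty$. The structure requiring the polynomial $\langle vv^T,\mathbf H(vv^T)\rangle$ to be a multiple of $\|v\|^4$ is benign.*

Its kernels include the forms $\|X\|^2+\beta(\operatorname{Tr}X)^2$, whose RIP constants tend to 1 as $\beta\to\infty$.

*Proof.* Suppose $x$ is spurious for an admissible kernel, and restrict the problem to a plane containing $x$ and $z$. A quadratic form on $\mathbb S^2$ that vanishes on all $vv^T$ is a multiple of the determinant. After scaling, the restricted kernel is therefore $\|X\|^2+\beta(\operatorname{Tr}X)^2$, and $S=E+\beta(\operatorname{Tr}E)I$.

From $Sx=0$ we get $0<f(x)=-z^TSz$, so $z\notin\operatorname{span}x$. If $x=0$, then (2) is negative at $u=z$. Otherwise, $Sx=0$ gives $x^Tz=0$ and $\beta\operatorname{Tr}E=-\|x\|^2$. Then

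$$\tfrac12\nabla^2f(x)[z,z]=-2\|z\|^4-2\|x\|^2\|z\|^2+2\|x\|^2\|z\|^2<0 .$$

Both cases contradict (1). □

## 6 Conclusion

One semidefinite test governs the landscape of a structured class of sensing problems. It is always necessary, it always excludes traps, and it is exact for almost every structure. The number of equations needed to pass it on a set of positive measure is $m_*(m_*+1)/2$.

Some limitations remain. As in Theorem 2, the test must be checked over all pairs $(x,z)$. For a particular non-generic structure, such as a sparsity pattern, it may miss spurious critical points that are not traps. With an RIP constraint and many equations, we have not found an exact test.

## References

Barvinok, A. 2001. "A remark on the rank of positive semidefinite matrices subject to affine constraints". *Discrete & Computational Geometry* 25: 23–31.

Bochnak, J., M. Coste, and M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.

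Borwein, J., and H. Wolkowicz. 1981. "Regularizing the abstract convex program". *Journal of Mathematical Analysis and Applications* 83: 495–530.

Candès, E. J., and Y. Plan. 2011. "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements". *IEEE Transactions on Information Theory* 57 (4): 2342–2359.

Criscitiello, C. 2026. "Doubling the dimension yields a benign landscape for the squared-stress". arXiv:2608.16799.

Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

McRae, A. D. 2025. "Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization". arXiv:2505.02636.

McRae, A. D. 2026. "Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements". arXiv:2609.06146.

McRae, A. D., and R. Y. Zhang. 2026. "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO". arXiv:2604.19381.

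Molybog, I., S. Sojoudi, and J. Lavaei. 2022. "Role of sparsity and structure in the optimization landscape of non-convex matrix sensing". *Mathematical Programming* 193: 75–111. Statement numbers refer to the preprint.

Pataki, G. 1998. "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues". *Mathematics of Operations Research* 23 (2): 339–358.

Polyak, B. T. 2001. "Convexity of nonlinear image of a small ball with applications to optimization". *Set-Valued Analysis* 9: 159–168.

Zhang, R. Y. 2021. "Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime". arXiv:2104.10790.

Zhang, R. Y., S. Sojoudi, and J. Lavaei. 2019. "Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery". *Journal of Machine Learning Research* 20 (114): 1–34.

## Appendix

For a linear map $\mathscr W$ and $\mathbf H\ne0$, define

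$$\mathscr W_{\mathbf H}(\mathbf G)=\mathscr W(\mathbf G)-\frac{\langle\mathbf H,\mathbf G\rangle}{\|\mathbf H\|^2}\mathscr W(\mathbf H). \tag{6}$$

This map annihilates $\mathbf H$. It tends to $\mathscr W$ as $\mathbf H$ tends to a nonzero element of $\operatorname{Ker}\mathscr W$.

**Lemma 6** *Let $\mathfrak N_F$ be the set of maps $\mathscr W:\mathbb S^{n^2}\to\mathbb R^t$ such that every admissible kernel in $\operatorname{Ker}\mathscr W$ with range exactly $F$ is benign. If $\mathscr W\in\operatorname{int}\mathfrak N_F$, then every admissible kernel in $\operatorname{Ker}\mathscr W$ with range contained in $F$ is benign.*

*Proof.* Suppose such a kernel $\mathbf H_0$ lies in $\mathscr C(x,z)$, with $E\ne0$. Let $\mathbf G$ project onto $F\cap E^\perp$. The function $f_{z,\mathbf G}$ is nonnegative on $\mathbb R^{n\times r}$ and vanishes at $x$. Hence $\mathbf H=\mathbf H_0+\varepsilon\mathbf G\in\mathscr C(x,z)$ for every $\varepsilon>0$.

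Within $F$, the null space of $\mathbf G$ is spanned by $\Pi_FE$, and $\mathbf H_0\Pi_FE=\mathbf H_0E\ne0$. So $\mathbf H$ is admissible, has range $F$, and is not benign. The maps $\mathscr W_{\mathbf H}$ lie outside $\mathfrak N_F$ and tend to $\mathscr W$ as $\varepsilon\downarrow0$, a contradiction. □

### Proof of Theorem 3

By Section 3, (E) says that all kernels of $\mathscr T$ with the maximal range are benign. These kernels are admissible, and a positive definite kernel always has the maximal range. This proves (a) and the first claim in (b).

Suppose an admissible $\mathbf H\in\mathscr K(\mathscr T)$ has a trap $\Omega$. Choose $\rho>0$ so that, on $\Omega_\rho=\{x\in\mathbb B:\operatorname{dist}(x,\Omega)\le\rho\}$, the loss attains its minimum only on $\Omega$. No point of $\Omega_\rho$ satisfies $xx^T=zz^T$. Let $\mathbf H_1\in\mathscr K(\mathscr T)$ have the maximal range. Then so does $\mathbf H+\varepsilon\mathbf H_1$, and its loss converges uniformly on $\Omega_\rho$ as $\varepsilon\downarrow0$. For small $\varepsilon$, its minimizers over $\Omega_\rho$ are at distance less than $\rho$ from $\Omega$. They are spurious local minima on $\mathbb B$, contradicting (E). This proves (b).

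For (c), condition (E) implies $\mathscr W\in\mathfrak N_F$. The set $\mathfrak N_F\setminus\operatorname{int}\mathfrak N_F$ is semialgebraic with empty interior, so it has measure zero. Outside it, Lemma 6 shows that (E) makes $\mathscr T$ benign. The converse is (a). □

### Proof of Theorem 4

The next lemma is in the spirit of the principle of Polyak (2001) that a regular map sends a small ball to a convex set.

**Lemma 7** *If $R\le\sigma_r(\omega)/3$, then every admissible kernel with $\|\mathbf H-\Pi_{\mathbb T_\omega}\|_{op}\le1/6$ is benign.*

*Proof.* Suppose $x$ satisfies (1) with $E\ne0$, so that $Sx=-\nu(x-\omega)$ with $\nu=\mu/4$. Put $\sigma=\sigma_r(\omega)$ and $a=(x+z)/2\in\mathbb B$. Let $P_\omega$ and $P_a$ project onto the ranges of $\omega$ and $a$, and let $Q=I-P_\omega$. Then

$$\|QP_a\|_{op}\le\frac{\|Qa\|_{op}}{\sigma_r(a)}\le\frac{R}{\sigma-R}\le\frac12 .$$

Since $E=a\odot(x-z)$, we have the orthogonal decomposition $E=P_aE+(I-P_a)EP_a$. It gives $\|QEQ\|\le\|E\|/\sqrt2$. Hence $\Pi_{\mathbb T_\omega}E=E-QEQ$ has norm at least $\|E\|/\sqrt2$.

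As $\|S-\Pi_{\mathbb T_\omega}E\|\le\|E\|/6$, we obtain $\|S\|>\|E\|/2$ and $\|QSQ\|\le\|E\|/6<\|S\|/3$. Therefore

$$\|SP_\omega\|^2\ge\tfrac12\big(\|S\|^2-\|QSQ\|^2\big)>\tfrac49\|S\|^2,$$
$$\nu R\ge\|Sx\|\ge\sigma\|SP_\omega\|-R\|S\|>R\|S\|.$$

So $\nu>\|S\|>0$, and $x$ lies on the boundary. Put $h=z-x$. From $z\in\mathbb B$ we get $2\langle x-\omega,h\rangle\le-\|h\|^2$. Using $E=-x\odot h-hh^T$,

$$f(x)=\langle S,E\rangle=2\nu\langle x-\omega,h\rangle-\langle S,hh^T\rangle\le(\|S\|-\nu)\|h\|^2<0,$$

which is impossible. □

*Part (b).* Take $a\in\operatorname{int}\mathbb B$ of rank $r$. A kernel of rank less than $d$ annihilates a nonzero element of $\mathbb T_a$, so Lemma 2 gives $m_*\ge d$. Lemma 7 gives equality when $R\le\sigma_r(\omega)/3$. For $R=+\infty$, some operator with at most $Cnr$ rows satisfies $\frac14$-RIP (Candès and Plan 2011). All nearby kernels are benign by Theorem 1.

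*A bound on finite $m_*$.* If $m_*<\infty$, some $\mathbf H\succ0$ has a neighborhood of benign kernels. Write $\Pi_s=\Pi_{\mathbb S^n}$. A kernel $\mathbf H'$ near $\Pi_s\mathbf H\Pi_s$ has the same loss as $\mathbf H+\Pi_s(\mathbf H'-\mathbf H)\Pi_s$, which is near $\mathbf H$. Hence $2\le d\le m_*\le n(n+1)/2<n^2$.

*Part (a), necessity.* We use the theorem of Barvinok (2001). Let $N\ge k+2\ge3$, and suppose an affine subspace of $\mathbb S^N$ of codimension at most $\binom{k+2}{2}$ meets the positive semidefinite cone in a nonempty bounded set. Then this set contains a matrix of rank at most $k$.

The benign structures form a semialgebraic set. If it has positive measure, it has an interior point $\mathscr T$. Let $0\ne\mathbf H_0\in\mathscr K(\mathscr T)$. For positive definite $\mathbf H$ near $\mathbf H_0$, the structure $\mathscr T_{\mathbf H}$ from (6) is benign, so $\mathbf H$ is benign. Therefore $m_*\le\operatorname{rank}\mathbf H_0$.

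The slice $\operatorname{Tr}\mathbf H=1$ of $\mathscr K(\mathscr T)$ is nonempty, bounded and defined by $t+1$ equations. If $t<m_*(m_*+1)/2$, Barvinok's theorem with $k=m_*-1$ and $N=n^2$ gives an element of rank less than $m_*$. This is a contradiction.

*Part (a), sufficiency.* Let $\mathbf H_0$ attain $m_*$, and let $F$ be its range. Let $\mathscr O$ be an open cone containing $\mathbf H_0$ in which all positive definite kernels are benign. Consider the subspace of those $\mathbf H$ that satisfy, for some $c\in\mathbb R$,

$$\Pi_F\mathbf H\Pi_F=c\mathbf H_0,\qquad\operatorname{Tr}(\Pi_{F^\perp}\mathbf H)=c\varepsilon. \tag{7}$$

It has codimension $m_*(m_*+1)/2$. For $\varepsilon>0$, it contains the positive definite kernel $\mathbf H_\varepsilon=\mathbf H_0+\varepsilon\Pi_{F^\perp}/(n^2-m_*)$. Every nonzero kernel in it has $c>0$, and positive semidefiniteness gives

$$\|\mathbf H/c-\mathbf H_0\|_{op}\le\varepsilon+\sqrt{\varepsilon\|\mathbf H_0\|_{op}} .$$

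Fix $\varepsilon>0$ so small that all these kernels lie in $\mathscr O$.

For $m_*(m_*+1)/2\le t<D$, choose a surjective $\mathscr T$ with $t$ equations whose null space contains $\mathbf H_\varepsilon$ and lies in the subspace (7). By surjectivity, every nearby structure has a positive definite kernel. By compactness of the kernels of unit trace, all nonzero kernels of nearby structures lie in $\mathscr O$. Thus an open neighborhood of $\mathscr T$ consists of consistent structures and lies in $\mathfrak N_{\mathbb R^{n^2}}$. By Lemma 6, all of them are benign. □

### Proof of Theorem 6

The lower bound is Theorem 1. Splitting a symmetric matrix into $\lceil n/(2r)\rceil$ orthogonal pieces of rank at most $2r$ gives $\Lambda\le2\lceil n/(2r)\rceil\le2n/r$. Hence $m_{\mathbf A}\ge nr/2$.

Put $\eta=\delta_0+\sqrt t/m_{\mathbf A}+n^{-1/2}$. We may assume that $\eta$ is below a small absolute constant, since otherwise the upper bound is trivial. All implied constants are absolute. Splitting into pieces of rank at most $r$ and polarizing gives

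$$|\langle\mathbf AX,\mathbf AX'\rangle-\langle X,X'\rangle|\le2\delta_0\|X\|\|X'\| \tag{8}$$

for symmetric $X,X'$ of rank at most $2r$. We will plant the pattern of Section 2 in a random plane and correct it to satisfy the equations.

*Step 1: a random measurement nearly satisfies the equations.* Let $U\subseteq\mathbb S^m$ be the orthogonal complement of $\{W:\mathscr T(\mathbf A^TW\mathbf A)=0\}$, so that $\dim U\le t$. Let $\mathbf A_s$ be the restriction of $\mathbf A$ to $\mathbb S^n$. For $g\sim\mathscr N(0,I_n)$, put $y=\mathbf A(gg^T-I)/n$ and $G_k=\frac12g\odot e_k$. Comparing entries gives

$$(gg^T-I)\otimes(gg^T-I)=h(g)+4\sum_{k=1}^nG_k\otimes G_k-2\,\mathrm{Id}_{\mathbb S^n}. \tag{9}$$

Here tensors are viewed as operators on $\mathbb S^n$, and $h(g)$ is the fourth Hermite tensor. Its entries are $g_ig_jg_kg_l$, minus the six terms of the form $\delta_{ij}g_kg_l$, plus the three terms of the form $\delta_{ij}\delta_{kl}$. The orthogonality of Wick products (Janson 1997) gives $\mathbb E\langle\Theta,h(g)\rangle^2\le24\|\Theta\|^2$ for every tensor $\Theta$.

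Apply $\Theta\mapsto\mathbf A_s\Theta\mathbf A_s^T$ to (9). The left side becomes $n^2yy^T$, and we bound the three terms on the right.

- A unit $u\in U$ satisfies $\|\mathbf A_s^Tu\mathbf A_s\|\le\Lambda$. Summing over an orthonormal basis of $U$ gives $\mathbb E\|\Pi_U(\mathbf A_sh(g)\mathbf A_s^T)\|^2\le24t\Lambda^2$.
- The matrix $\sum_k(\mathbf AG_k)(\mathbf AG_k)^T$ has rank at most $n$ and, by RIP, operator norm at most $2\|g\|^2$. Its Frobenius norm is at most $2\sqrt n\|g\|^2$.
- The standard basis of $\mathbb S^n$ consists of matrices of rank at most 2, so $\operatorname{Tr}(\mathbf A_s^T\mathbf A_s)\le2n^2$. Hence $\|\mathbf A_s\mathbf A_s^T\|^2\le2n^2\Lambda\le4n^3$.

Together these give $\mathbb E\|\Pi_U(yy^T)\|^2=O(t/m_{\mathbf A}^2+1/n)=O(\eta^2)$.

*Step 2: the kernel.* Take independent copies $g_1,g_2$, with corresponding vectors $y_1,y_2$. The quantities $\|g_i\|^2/n-1$ and $g_1^Tg_2/n$ have second moments $O(1/n)$. So there is a realization in which they and both $\|\Pi_U(y_iy_i^T)\|$ are $O(\eta)$. Gram–Schmidt gives orthonormal $v_1,v_2$ with $\|v_i-g_i/\sqrt n\|=O(\eta)$.

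Apply (8) to $g_ig_i^T$ and to each $e_ke_k^T$, and use $|\operatorname{Tr}X|\le\sqrt n\|X\|$. For symmetric $X$ of rank at most $2r$, this yields

$$\langle y_i,\mathbf AX\rangle=v_i^TXv_i+O(\eta)\|X\| .$$

For $\lambda=2+\varepsilon$ with $0<\varepsilon\le1$, define

$$W=I+\lambda\sum_{i=1}^2\big(y_iy_i^T-\Pi_U(y_iy_i^T)\big),\qquad\mathbf H=\mathbf A^TW\mathbf A .$$

Then $W\perp U$, and $W\succ0$ for small $\eta$. Hence $\mathbf H\in\mathscr K(\mathscr T)$. Put

$$\Phi(X,X')=\langle X,X'\rangle+\lambda\sum_{i=1}^2(v_i^TXv_i)(v_i^TX'v_i).$$

There is an absolute constant $C_1$ such that, for symmetric matrices of rank at most $2r$,

$$|\langle X,\mathbf HX'\rangle-\Phi(X,X')|\le C_1\eta\|X\|\|X'\|. \tag{10}$$

Choose $\varepsilon=13\sqrt{C_1\eta}$. Since $\|X\|^2\le\Phi(X,X)\le(3+\varepsilon)\|X\|^2$, the kernel $\mathbf H$ satisfies RIP with constant

$$\frac{2+\varepsilon+2C_1\eta}{4+\varepsilon}=\frac12+O(\sqrt\eta).$$

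*Step 3: a spurious minimum.* Use an orthonormal basis that starts with $u_1=(v_1+v_2)/\sqrt2$ and $u_2=(v_1-v_2)/\sqrt2$. Put $\alpha=\lambda/(\lambda+2)\in(\frac12,\frac35]$ and

$$X=\alpha u_1u_1^T+4\sum_{j=3}^{r+1}u_ju_j^T,\qquad zz^T=u_2u_2^T+4\sum_{j=3}^{r+1}u_ju_j^T .$$

In this basis, every symmetric $\Delta$ satisfies

$$\Phi(X-zz^T,\Delta)=-(1+\alpha)\Delta_{22},\qquad\Phi(\Delta,\Delta)\ge\|\Delta\|^2+2\lambda\Delta_{12}^2 .$$

Let $X+\Delta$ be positive semidefinite of rank at most $r$, with $\|\Delta\|=\rho=\varepsilon/24$. On the indices $J=\{1,3,\dots,r+1\}$, we have $(X+\Delta)_{JJ}\succeq(1-2\rho)X_{JJ}\succ0$. The Schur complement of this block therefore vanishes. With $s=\sum_{j=3}^{r+1}\Delta_{2j}^2$, it follows that

$$\Delta_{22}\le(1+4\rho)\big(\Delta_{12}^2/\alpha+s/4\big).$$

Now use $(1+\alpha)/\alpha\le3$, $(1+\alpha)(1+4\rho)/4\le\frac12$ and $2\Delta_{12}^2+2s\le\rho^2$. They give

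$$2\Phi(X-zz^T,\Delta)+\Phi(\Delta,\Delta)\ge\rho^2-2(1-\varepsilon/2)\Delta_{12}^2-s\ge\varepsilon\rho^2/2 .$$

Since $1<\|X-zz^T\|<1.2$, inequality (10) shows that the loss of $\mathbf H$ at $X+\Delta$ exceeds its loss at $X$ by at least

$$\varepsilon\rho^2/2-3C_1\eta\rho=\rho\,(\varepsilon^2/48-3C_1\eta)>0 .$$

The minimum of $f_{z,\mathbf H}$ over the compact set $\{x:\|xx^T-X\|\le\rho\}$ is thus attained where the inequality is strict. The minimizer is a local minimum of $f_{z,\mathbf H}$, and it is spurious because $\|X-zz^T\|>\rho$. Hence $\delta_*(\mathscr T)\le\frac12+O(\sqrt\eta)$. □
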